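\documentclass[12pt,twoside]{article}
\usepackage{amsfonts,amsmath,amssymb,latexsym}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\begin{center}
{\large \textbf{Optimal control of stochastic partial differential equations can require non-Wiener filtrations}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask which filtrations carry an optimal control for a linear cost and the equation
\[
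dx=\big(A(t)x+a(t,u)x+b(t,u)\big)\,dt+\big[\la\sigma(t,u),x\ra_K+g(t,u)\big]\,dM .
\]
We construct a one-parameter family of such problems with smooth bounded deterministic coefficients, a convex control domain, and a Wiener noise whose controlled intensity lies in $[1,6]$. Each has an optimal control on a continuous filtration. None has one on a filtration generated by a Wiener process of any dimension, even if the controller may choose the driving noise. Moreover, a filtered probability space with separable $L^2$ carries optimal controls for at most countably many members of the family. In the other direction, for data given on a separable continuous filtration, an optimal control on any extension can be replaced by one on a continuous extension.

We also prove a general dichotomy. Suppose a scalar stochastic differential equation has bounded Borel coefficients, has a nonnegative diffusion coefficient, and is weakly well posed from every starting point. Then either it has a strong solution or it has no solution on any Wiener filtration.
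\end{abstract}

\section{Introduction}\label{sec1}
Let $K$ be a separable Hilbert space and $M$ a continuous $K$-valued martingale. We study the controlled stochastic partial differential equation (SPDE)
\begin{equation}\label{spde}
\left\{\begin{array}{l}
dx(t)=\big(A(t)x(t)+a(t,u(t))x(t)+b(t,u(t))\big)\,dt\\[2pt]
\hspace{2.5cm}+\big[\la\sigma(t,u(t)),x(t)\ra_K+g(t,u(t))\big]\,dM(t),\\[2pt]
x(0)=x_0\in K,
\end{array}\right.
\end{equation}
together with the cost functional
\begin{equation}\label{cost}
J(u(\cdot))=\E\Big[\int_0^T\la\ell(t,u(t)),x(t)\ra_K\,dt+\la G,x(T)\ra_K\Big].
\end{equation}
Al-Hussein \cite{A12} derived a maximum principle for this problem on an arbitrary continuous filtration, that is, one whose martingales are all continuous. Earlier work used a Wiener filtration \cite{Zhou,YZ} or a Wiener--Poisson filtration \cite{OPZ}. General filtrations are also treated by L\"u and Zhang \cite{LZ}. A maximum principle starts from an optimal pair, so one wants to know on which filtrations optimal pairs exist. In particular, is the generality of \cite{A12} ever needed when the data are smooth and deterministic and the noise is a nondegenerate Wiener process?

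Compactness arguments, as in \cite{EKNJ}, give optimal controls on some filtered space. It is well known that the natural filtration of the noise can be too small; see \cite{BKR,DS}, and \cite{WZ}, where equations without strong solutions are turned into control problems. Such a failure can sometimes be repaired within the Wiener framework. Cox and Robinson \cite{CR} meet an optimal feedback with no strong solution, and recover an optimal control by showing that the weak solution generates a Brownian filtration.

Continuous filtrations that admit no such repair are also known. The examples of Dubins, Feldman, Smorodinsky and Tsirelson \cite{DFST} and of \'Emery and Schachermayer \cite{ES} are path dependent. Walsh's Brownian motion (Tsirelson \cite{Ts}) and sticky Brownian motion (Warren \cite{Wa}) are degenerate diffusions. These examples also leave open whether one larger separable filtration could serve for all control problems.

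Our results are the following.
\begin{itemize}
\item Wiener filtrations do not suffice, even for smooth deterministic coefficients and a Wiener noise multiplied by a control in $[1,6]$. No other fixed separable filtered space suffices either: it fails for all but countably many members of an explicit family of problems (Theorem~\ref{main}).
\item For a weakly well posed scalar equation with bounded coefficients and nonnegative diffusion coefficient, every solution on a Wiener filtration is strong (Theorem~\ref{scalar}). Thus the repair described above is impossible for every closed-loop equation of this kind.
\item Continuous filtrations do suffice if they may depend on the problem. For data on a separable continuous filtration, existence on some extension implies existence on a continuous one (Theorem~\ref{cont}).
\end{itemize}
The first two are the main results. The third is an application of the extremality method of Jacod and Yor \cite{JY}; compare \cite{JM}. We know of no earlier uniformly elliptic scalar diffusion shown to have no realization on a Wiener filtration. The optimal feedback in Theorem~\ref{main} is a Weierstrass function, and we do not claim that this behaviour is generic.

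Several ideas are borrowed. Rough positive coefficients of this type were used by Barlow \cite{Ba} to exclude strong solutions. Perturbing the generating Wiener process is Tsirelson's method \cite{Ts}. The chaos expansion of a weak solution goes back to Veretennikov and Krylov \cite{VK}; see also \cite{LJR}. Lemma~\ref{corr} is related to the optimality of the synchronous coupling for regular scalar diffusions \cite{BT}.

Section~\ref{sec2} fixes notation and Section~\ref{sec3} describes the control problems. Section~\ref{sec4} deals with continuous filtrations and the adjoint equation. The main results are stated and proved in Section~\ref{sec5}. Section~\ref{sec6} adds a degenerate example with constant coefficients and three control values.

\section{Basic definitions and notation}\label{sec2}
A \emph{basis} is a filtered probability space $(\Omega,\F,\{\F_t\}_{0\le t\le T},\PP)$ with the usual conditions and $\F=\F_T$. Brownian motions and Wiener processes on a basis are always understood relative to its filtration.

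\begin{defn}
A basis is \emph{continuous} if each of its martingales has a continuous version, and \emph{separable} if $L^2(\Omega,\F,\PP)$ is separable. It is a \emph{Wiener basis} if $\{\F_t\}$ is the augmentation of $\mathcal G\vee\sigma(B_r,\,r\le t)$, where $B$ is a finite or countable family of independent Brownian motions and $\mathcal G$ is a $\sigma$-algebra independent of $B$. An \emph{extension} of a basis is another basis with a measure preserving map onto the first which pulls martingales back to martingales.
\end{defn}

We use the main step of the Jacod--Yor theorem \cite{JY} in the following form.

\smallskip
\noindent(JY) Let $\mathcal N$ be a family of continuous martingales. Suppose that every bounded martingale which is null at $0$ and orthogonal to $\mathcal N$ vanishes. Then the stochastic integrals with respect to members of $\mathcal N$ span a dense subspace of the $H^1$ martingales null at $0$. In particular the basis is continuous, and every square integrable martingale null at $0$ and orthogonal to $\mathcal N$ vanishes.
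\smallskip

For bounded Borel $\beta,s:[0,T]\times\R\to\R$ consider the scalar equation
\begin{equation}\label{sde}
dX_t=\beta(t,X_t)\,dt+s(t,X_t)\,dW_t .
\end{equation}
A \emph{solution} on a basis is a pair $(X,W)$ satisfying (\ref{sde}), where $X$ is continuous and adapted with a deterministic starting point and $W$ is a Brownian motion. It is \emph{strong} if $X$ is adapted to the augmented filtration of $W$. The equation is \emph{weakly well posed} if from every $(t,y)$ there is a solution on some basis and the law of $X$ is unique. This holds, for example, when $\inf s>0$ \cite[Section~7.3]{SV}. Weak well-posedness has the following standard consequences.
\begin{itemize}
\item[(W1)] The joint law of $(X,W)$ is unique, and the existence of a strong solution is equivalent to pathwise uniqueness \cite{Ch,YW}. The conditional law of $(X_r,W_r-W_t)_{r\ge t}$ given $\F_t$ is that of a solution started at $(t,X_t)$ \cite[Chapter~6]{SV}.
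\item[(W2)] In the filtration of $(X,W)$, every square integrable martingale is a constant plus an integral with respect to $W$. In the filtration of $X$, it is a constant plus an integral with respect to $\int s(t,X_t)\,dW_t$ \cite{JY}.
\item[(W3)] Two solutions with the same starting time can be realized on one basis with the same $W$ \cite{YW}.
\end{itemize}
The letters $c,C$ denote positive constants which may change from line to line.

\section{Statement of the control problem}\label{sec3}
Let $(V,K,V')$ be a Gelfand triple of separable Hilbert spaces. The control domain $U$ is a nonempty Borel subset of a separable Hilbert space. An \emph{admissible control} is a predictable square integrable $U$-valued process. The general assumptions are those of \cite{A12}.

\smallskip
\noindent(i) $A(t,\omega)$ is predictable and bounded in $L(V,V')$, and $2\la A(t)y,y\ra+c|y|_V^2\le C|y|_K^2$ for $y\in V$.

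\smallskip
\noindent(ii) $M$ is a continuous square integrable martingale with tensor bracket $\int_0^t\Q(r)\,dr$, where $\Q(r)\le\Q$ for a fixed nuclear operator $\Q$. The mappings $a$, $b$, $\sigma$, $\ell$ and $g\Q^{1/2}$ are bounded and jointly measurable for the predictable $\sigma$-algebra and the Borel sets of $U$. Here $a$ is real, $b,\sigma,\ell$ are $K$-valued, $g\Q^{1/2}$ is Hilbert--Schmidt valued, and $G\in K$.
\smallskip

For each admissible control, (\ref{spde}) then has a unique solution, square integrable in $V$ and continuous in $K$ \cite{Gy}. Our examples satisfy a further condition.

\smallskip
\noindent(iii) $A$ is deterministic and constant. There are orthonormal $e_1,e_2\in V$ and real $\lambda_1,\lambda_2$ with $\la Ay,e_i\ra=-\lambda_i\la y,e_i\ra_K$ for $y\in V$. The noise $M$ is a $\Q$-Wiener process, normalized by $\la\Q e_1,e_1\ra_K=1$.
\smallskip

One may take the Dirichlet Laplacian on a bounded domain, or simply $K=\R^2$, $A=0$, $\Q=\mathrm{id}$. The process $W=\la M,e_1\ra_K$ is a Brownian motion.

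Let $\psi(y)=(432\,T+y^2)^{1/2}$ and
\[
F(t,v,y)=\psi(y)-\tfrac12(T-t)\,v^2\,\psi''(y),\qquad v\in[1,6].
\]
Direct differentiation gives $|\psi''''|\le\psi''/(36T)$, so that
\begin{equation}\label{convex}
0<\tfrac12\psi''\le F_{yy}\le\tfrac32\psi''\le C.
\end{equation}

\begin{defn}\label{problem}
Let $s:\R\to[1,6]$ be Borel and $U=\R\times[1,6]$. Choose a bounded Borel function $p\ge0$ on $U$ whose zero set is the graph of $s$. The problem $P(s)$ is (\ref{spde})--(\ref{cost}) under (iii), with $u=(u_1,u_2)$ and
\begin{gather*}
a=\lambda_1,\quad \sigma=0,\quad g=u_2\,\mathrm{id}_K,\quad \ell=-F_y(t,u_2,u_1)\,e_1,\quad G=e_2,\\
b=e^{(\lambda_2-\lambda_1)(T-t)}\big[u_1F_y(t,u_2,u_1)-F(t,u_2,u_1)+p(u)\big]\,e_2 .
\end{gather*}
\end{defn}
These coefficients are bounded, because $\psi'$, $\psi''$, $\psi'''$, $y\psi'''$ and $y\psi'-\psi$ are bounded. If $s$ is continuous its graph is closed, so we can and do choose $p$ of class $C^\infty$. All the coefficients are then $C^\infty$.

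We say that a basis \emph{solves} $P(s)$ from $x_0$ if it carries some $\Q$-Wiener process $M$ for which the infimum of $J$ over the admissible controls of that basis is attained. The noise may therefore be chosen along with the control.

\section{Adjoint equation and continuous filtrations}\label{sec4}
The maximum principle of \cite{A12} uses the Hamiltonian
\[
H=-\la\ell,x\ra_K-\la ax+b,y\ra_K-\big\la[\la\sigma,x\ra_K+g]\Q^{1/2}(t),\,z\Q^{1/2}(t)\big\ra_2,
\]
where $\la\cdot,\cdot\ra_2$ is the Hilbert--Schmidt product, and the adjoint equation
\begin{equation}\label{adjoint}
dy=-\big[A^*(t)y-\nabla_xH\big]\,dt+z\,dM+dN,\qquad y(T)=G.
\end{equation}
Here $N$ is a square integrable martingale, null at $0$ and orthogonal to $M$. This equation is solved on continuous bases in \cite{A09}. The next theorem shows that restricting to such bases does not affect existence of optimal controls.

\begin{thm}\label{cont}
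Suppose (i)--(ii) hold on a separable continuous basis. For every admissible control $\bar u$ on an extension, there is an admissible control $\hat u$ on a separable continuous extension with $J(\hat u)\le J(\bar u)$. If $M$ is a Wiener process generating the original filtration, then $N=0$ in (\ref{adjoint}) on this extension.
\end{thm}
\begin{proof}
Identify $U$ with a Borel subset of $[0,1]$ by a Borel isomorphism. The set $\mathcal V=\{v\in L^2(0,T):0\le v\le1\}$ is compact and metrizable in the weak topology. Give it its canonical filtration $\{\mathcal V_t\}$. The process $\hat u(t)=\limsup_n n\int_{(t-1/n)^+}^tv$ is predictable; we redefine it as a fixed point of $U$ wherever it lies outside $U$.

For bounded $\F$-measurable $\xi$ write $\xi_t=\E[\xi|\F_t]$. Let $\mathcal R$ consist of the probabilities $R$ on $\Omega\times\mathcal V$ with first marginal $\PP$ such that
\begin{equation}\label{causal}
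\E^R\big[(\xi-\xi_t)\,\phi(v1_{[0,t]})\big]=0
\end{equation}
for all such $\xi$, all $t$ and all $\phi\in C(\mathcal V)$. Condition (\ref{causal}) says that the augmentation of $\{\F_t\otimes\mathcal V_t\}$ under $R$ is an extension. This extension is separable. The set $\mathcal R$ is convex and weak* compact in the dual of the separable space $L^1(\PP;C(\mathcal V))$, and it contains the joint law $\bar R$ of $(\omega,\bar u)$. By Choquet's theorem, $\bar R=\int R\,\mu(dR)$ with $\mu$ carried by the extreme points.

Solve (\ref{spde}) with the control $\hat u$ under $\bar R$, and choose a version $x$ that is predictable for the uncompleted filtration. By uniqueness its pullback is the state of $\bar u$, so its cost is $J(\bar u)$. Test the equation against a countable dense subset of $V$. Each resulting stochastic integral is a limit of elementary integrals whose squared $L^2(\bar R)$ errors are summable. These errors remain summable under $\mu$-almost every $R$. Null sets and the integrability of $x$ and $\hat u$ are inherited in the same way. Hence, for $\mu$-almost every $R$, the control $\hat u$ is admissible and $x$ is its state. The corresponding costs have $\mu$-average $J(\bar u)$. We fix such an extreme $R$ with cost at most $J(\bar u)$.

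Under $R$, let $n$ be a martingale with $n_0=0$ and $|n|\le1$ which is orthogonal to all the martingales $(\xi_t)$. Then $(n_t\xi_t)$ is a martingale. It follows that $(1\pm n_T)R$ have first marginal $\PP$ and satisfy (\ref{causal}). Extremality gives $n=0$, so the extension is continuous by (JY).

If $M$ is a Wiener process generating $\{\F_t\}$, each $(\xi_t)$ is a constant plus an integral with respect to $M$. The components of $N$ are then orthogonal to every $(\xi_t)$, and they vanish by (JY).
\end{proof}

\section{Main results}\label{sec5}
Fix $\alpha\in(0,1/2)$ and put
\begin{equation}\label{weier}
w(y)=2+(1-2^{-\alpha})\sum_{k\ge0}2^{-k\alpha}\cos(2^ky).
\end{equation}
This function takes values in $[1,3]$ and is $\alpha$-H\"older continuous. For $\theta\in[1,2]$ the problem $P(\theta w)$ has bounded deterministic $C^\infty$ coefficients.

\begin{thm}\label{main}
Suppose (i) and (iii).
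\begin{itemize}
\item[(a)] For every $\theta\in[1,2]$ and $x_0\in K$, the infimum in $P(\theta w)$ is the same on all bases carrying a $\Q$-Wiener process. It is attained on a separable continuous basis on which $N=0$ in (\ref{adjoint}).
\item[(b)] No Wiener basis solves $P(\theta w)$, for any $\theta\in[1,2]$ and any $x_0$.
\item[(c)] For each separable basis there is a countable set $\Theta$ such that, if $\theta\in[1,2]\setminus\Theta$, the basis does not solve $P(\theta w)$ from any $x_0$.
\end{itemize}
\end{thm}

Part (b) also excludes Wiener--Poisson filtrations. There, $M$ is an integral with respect to the generating Brownian motions, so it remains a Wiener process when the whole Poisson measure is added to $\mathcal G$.

The second theorem shows that (b) is an instance of a general fact.

\begin{thm}\label{scalar}
Let $\beta,s$ be bounded Borel functions with $s\ge0$, and suppose that (\ref{sde}) is weakly well posed. Then every solution of (\ref{sde}) on a Wiener basis is strong.
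\end{thm}

The proofs are given through a series of lemmas. The first identifies the optimal controls.

\begin{lem}\label{reduce}
Let $s:\R\to[1,6]$ be Borel. On every basis and for every $\Q$-Wiener process on it, the infimum in $P(s)$ equals
\[
J^*=e^{(\lambda_1-\lambda_2)T}\la x_0,e_2\ra_K-T\psi(\la x_0,e_1\ra_K).
\]
Up to null sets, the optimal controls are exactly the processes $(X_t,s(X_t))$, where
\begin{equation}\label{closed}
dX_t=s(X_t)\,dW_t,\qquad X_0=\la x_0,e_1\ra_K .
\end{equation}
\end{lem}
\begin{proof}
For any admissible control, $X_t=\la x(t),e_1\ra_K$ satisfies $dX=u_2\,dW$. It\^o's formula for $(T-t)\psi(X_t)$ gives
\[
\E\int_0^TF(t,u_2,X_t)\,dt=T\psi(X_0).
\]
The equation for the second coordinate gives
\[
\E\la G,x(T)\ra_K=e^{(\lambda_1-\lambda_2)T}\la x_0,e_2\ra_K+\E\int_0^T\big[(u_1F_y-F)(t,u_2,u_1)+p(u)\big]dt .
\]
Combining these,
\begin{equation}\label{gap}
J(u)=J^*+\E\int_0^T\big[D(t,u,X_t)+p(u)\big]\,dt,
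\end{equation}
where $D(t,u,y)=F(t,u_2,y)-F(t,u_2,u_1)-F_y(t,u_2,u_1)(y-u_1)$. By (\ref{convex}), $0\le D\le C(y-u_1)^2$, and $D=0$ only if $y=u_1$.

Put $t_k=kT/n$ and define recursively $u=(X_{t_k},s(X_{t_k}))$ on $(t_k,t_{k+1}]$. Then $J(u)\le J^*+C/n$, so the infimum is $J^*$. By (\ref{gap}) it is attained exactly when $u_1=X$ and $u_2=s(X)$ almost everywhere, in which case $X$ solves (\ref{closed}). Conversely, if $X$ solves (\ref{closed}), the control $(X,s(X))$ produces the first coordinate $X$.
\end{proof}

The next lemma is the property of Wiener bases isolated in \cite{Ts}.

\begin{lem}\label{ou}
Let $(X,W)$ solve (\ref{sde}) on a Wiener basis. On an extension there are solutions $(X^\rho,W^\rho)$, $0<\rho<1$, with the same law as $(X,W)$, such that
\[
d\la W,W^\rho\ra_t=\rho_t\,dt,\qquad|\rho_t|\le\rho,
\]
and $X^\rho_t\to X_t$ in $L^2$ as $\rho\to1$, for every $t$.
\end{lem}
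\begin{proof}
Adjoin an independent copy $\tilde B$ of $B$ and set $B^\rho=\rho B+(1-\rho^2)^{1/2}\tilde B$. Every random variable of the original basis is almost surely of the form $\xi=f(\omega,B)$, with $f$ measurable for the product of $\mathcal G$ and the Borel sets. Put $\xi^\rho=f(\omega,B^\rho)$. This substitution preserves joint laws, adaptedness and stochastic integrals.

By martingale representation, $W=\sum_i\int h_i\,dB^i$ with $\sum_ih_i^2=1$. Thus $W^\rho=\sum_i\int h_i^\rho\,dB^{\rho,i}$ is a Brownian motion of the extension, and $\rho_t=\rho\sum_ih_ih_i^\rho$.

Finally, $\xi^\rho\to\xi$ in $L^2$ when $\xi$ is a bounded $\mathcal G$-measurable variable times a bounded continuous function of finitely many values of $B$. Such variables span a dense subspace, and the substitution is an isometry. The convergence therefore holds for all $\xi\in L^2$.
\end{proof}

We now show that the solutions associated with (\ref{weier}) cannot be close unless they coincide most of the time. Fix $\Lambda$ with $2|w(y)-w(y')|\le\Lambda|y-y'|^\alpha$. For $\theta,\theta'\in[1,2]$ write
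\[
\Phi_z(y)=\theta w(y)-\theta'w(y-z),\qquad\Psi_z=\min\{|\Phi_z|,\,7\Lambda|z|^\alpha\}.
\]

\begin{lem}\label{rough}
There are $c,\kappa>0$, independent of $\theta,\theta'$, such that for all $y_0\in\R$ and $0<|z|\le1$,
\[
\int_{|y-y_0|\le\kappa|z|}\Psi_z(y)^2\,dy\ge c\,|z|^{1+2\alpha}.
\]
\end{lem}
\begin{proof}
We have $|\Phi_z-(\theta-\theta')w|\le\Lambda|z|^\alpha$. If $|\theta-\theta'|\ge2\Lambda|z|^\alpha$, then $\Psi_z\ge\Lambda|z|^\alpha$ everywhere and the claim follows. Otherwise $\Psi_z=|\Phi_z|\le7\Lambda|z|^\alpha$.

In that case choose $n\ge0$ with $1\le2^n|z|<2$. Fix a Schwartz function $\chi$ such that $\int\chi(v)e^{i\lambda v}dv$ equals $1$ at $\lambda=1$ and vanishes for $\lambda\notin(1/2,2)$. Only the frequency $2^n$ contributes to the following integral:
\[
\Big|\int\Phi_z(y_0+2^{-n}v)\chi(v)\,dv\Big|=\frac{1-2^{-\alpha}}2\,2^{-n\alpha}\big|\theta-\theta'e^{-i2^nz}\big|\ge c|z|^\alpha .
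\]
Here we used $|\sin(2^nz)|\ge\sin1$. Since $|\Phi_z|\le7\Lambda|z|^\alpha$, the region $|v|>\kappa$ contributes at most half of this lower bound if $\kappa$ is a large constant. The Cauchy--Schwarz inequality gives $\int_{|v|\le\kappa}\Psi_z(y_0+2^{-n}v)^2dv\ge c|z|^{2\alpha}$. It remains to change variables, using $|z|/2<2^{-n}\le|z|$.
\end{proof}

\begin{lem}\label{repel}
Let $X,X'$ be continuous martingales on one basis, with deterministic starting points and
\[
d\la X\ra=\theta^2w(X)^2\,dt,\qquad d\la X'\ra=\theta'^2w(X')^2\,dt,\qquad\theta,\theta'\in[1,2].
\]
Then, with $C_0$ depending only on $\alpha$ and $T$,
\begin{equation}\label{rep}
\int_0^{T/2}\PP(X_t\ne X'_t)\,dt\le C_0\,\E|X_T-X'_T| .
\end{equation}
\end{lem}
\begin{proof}
Put $Z=X-X'$ and $\delta=\E|Z_T|$. The Kunita--Watanabe inequality gives
\begin{equation}\label{kw}
d\la Z\ra_t\ge\Phi_{Z_t}(X_t)^2\,dt .
\end{equation}
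Fix $r\in(0,1]$ with $r^2\le T/2$, and $t\le T/2$. Write $\E_t$ for $\E[\,\cdot\,|\F_t]$ and set
\begin{gather*}
\Omega_{t,r}=\{r/2<|Z_t|\le r\},\qquad \tau=\inf\{v\ge t:|Z_v-Z_t|\ge r\}\wedge(t+r^2),\\
\eta=\E_t[\la Z\ra_\tau-\la Z\ra_t].
\end{gather*}
We first bound $\eta$ from below on $\Omega_{t,r}$.

Let $L^y$ be the local time of $X$ at $y$, and let $\gamma$ be a standard normal variable. The function $f(h,q)=\E|q+\sqrt h\,\gamma|$ is convex in $q$ and solves the heat equation. Since $d\la X\ra\ge dv$, the process $f(t+r^2-v,X_v-y)$ is a submartingale on $[t,t+r^2]$. By Tanaka's formula, for $|y-X_t|\le\kappa r$,
\[
\E_t[L^y_{t+r^2}-L^y_t]\ge f(r^2,X_t-y)-|X_t-y|\ge cr .
\]
The occupation formula, the bound $d\la X\ra\le36\,dv$ and Lemma~\ref{rough} now yield
\begin{equation}\label{lower}
\E_t\int_t^{t+r^2}\Psi_{Z_t}(X_v)^2\,dv\ge c\,r^{2+2\alpha}\qquad\text{on }\Omega_{t,r}.
\end{equation}

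For $v\le\tau$ we use $\Psi_{Z_t}(X_v)\le|\Phi_{Z_v}(X_v)|+\Lambda|Z_v-Z_t|^\alpha$, and for $v>\tau$ we use $\Psi_{Z_t}\le7\Lambda r^\alpha$. The inequalities of Jensen and Chebyshev give
\[
\E_t|Z_{v\wedge\tau}-Z_t|^{2\alpha}\le\eta^\alpha,\qquad\PP(\tau<t+r^2\,|\,\F_t)\le\eta/r^2 .
\]
Hence, by (\ref{kw}) and (\ref{lower}), on $\Omega_{t,r}$
\[
c\,r^{2+2\alpha}\le2\eta+2\Lambda^2r^2\eta^\alpha+49\Lambda^2r^{2\alpha}\eta .
\]
If $\eta\le r^{2+2\alpha}$, the last two terms are at most $Cr^{2+2\alpha+2\alpha^2}$. So there is $r_0>0$, depending only on $\alpha$ and $T$, such that
\begin{equation}\label{eta}
\eta\ge c\,r^{2+2\alpha}\qquad\text{on }\Omega_{t,r},\quad r\le r_0 .
\end{equation}

On $\Omega_{t,r}$ we have $|Z|\le2r$ throughout $[t,\tau]$. Taking expectations in (\ref{eta}) and integrating in $t$,
\[
c\,r^{2+2\alpha}\int_0^{T/2}\PP(\Omega_{t,r})\,dt\le r^2\,\E\int_0^T1_{\{|Z|\le2r\}}\,d\la Z\ra\le8r^3\delta .
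\]
The last step uses the occupation formula, since the expected local time of $Z$ at any level $z$ is $\E|Z_T-z|-|Z_0-z|\le2\delta$. Thus
\[
\int_0^{T/2}\PP(\Omega_{t,r})\,dt\le Cr^{1-2\alpha}\delta .
\]
As $\alpha<1/2$, we can sum over $r=2^{-k}r_0$, $k\ge0$. Together with $\PP(|Z_t|>r_0)\le\delta/r_0$ this proves (\ref{rep}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) The statement about the infimum is in Lemma~\ref{reduce}. Take a weak solution $(X,W)$ of (\ref{closed}) with $s=\theta w$. Adjoin an independent Wiener process $M^\perp$ with the nonnegative covariance $\Q-\Q e_1\otimes\Q e_1$. Then $M=W\Q e_1+M^\perp$ is a $\Q$-Wiener process with $\la M,e_1\ra_K=W$. By Lemma~\ref{reduce} this basis solves $P(\theta w)$. It is an extension of the canonical basis of $M$, so Theorem~\ref{cont} applies.

(b) Otherwise Lemma~\ref{reduce} gives a solution $X$ of (\ref{closed}), with $s=\theta w$, on a Wiener basis. Take $X^\rho$ from Lemma~\ref{ou}. Since $s\ge1$, the martingale $Z=X-X^\rho$ satisfies $d\la Z\ra\ge2(1-\rho)\,dt$. Every continuous martingale satisfies $\int1_{\{Z=0\}}d\la Z\ra=0$, so $\PP(Z_t\ne0)=1$ for almost every $t$. Lemma~\ref{repel} gives $\E|X_T-X_T^\rho|\ge T/(2C_0)$ for every $\rho<1$. This contradicts $X_T^\rho\to X_T$.

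(c) Let $\Theta$ be the set of $\theta$ for which the basis solves $P(\theta w)$ from some initial state. For each $\theta\in\Theta$ choose a corresponding solution $X^{(\theta)}$ of (\ref{closed}). Let $\theta\ne\theta'$ and $Z=X^{(\theta)}-X^{(\theta')}$. By (\ref{kw}), $d\la Z\ra\ge(\theta-\theta')^2dt$ on $\{Z=0\}$. As in (b), $\PP(Z_t\ne0)=1$ for almost every $t$, and therefore
\[
\E\big|X_T^{(\theta)}-X_T^{(\theta')}\big|\ge T/(2C_0).
\]
A uniformly separated subset of the separable space $L^1(\PP)$ is countable.
\end{proof}

We turn to Theorem~\ref{scalar}, whose hypotheses are assumed in the next two lemmas. Let $(X,W)$ be a solution and $\{\HH_t\}$ its augmented natural filtration. Put $\Delta_n=\{0<t_1<\dots<t_n<T\}$. Starting from $\xi_0=X_T$, repeated use of (W2) defines $\xi_n\in L^2(\Omega\times\Delta_n)$, with $\xi_n(\mathbf t)$ measurable for $\HH_{t_1}$, by
\begin{equation}\label{iter}
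\xi_n(\mathbf t)=k_n(\mathbf t)+\int_0^{t_1}\xi_{n+1}(r,\mathbf t)\,dW_r,\qquad k_n=\E\xi_n .
\end{equation}
For $n=0$ the upper limit is $T$. We set $\xi_{n+1}(r,\mathbf t)=0$ for $r\ge t_1$. By the It\^o isometry, $\|\xi_n\|\le\|\xi_0\|$.

Let $I_n(h)$ be the iterated Wiener integral of $h\in L^2(\Delta_n)$. If $h$ is supported in $\{t_1>q\}$, then $n$ applications of the isometry give
\begin{equation}\label{chaos}
\E[X_TI_n(h)\,|\,\HH_q]=\E\big[\la\xi_n,h\ra_{L^2(\Delta_n)}\,|\,\HH_q\big].
\end{equation}
Taking $q=0$ shows that the $k_n$ are the chaos kernels of $\E[X_T|W]$. Hence
\begin{equation}\label{parseval}
\sum_{n\ge0}\|k_n\|^2=\E\big[\E[X_T|W]^2\big].
\end{equation}

Let $\mathcal W$ be the $L^2$ space of Wiener measure, on a separate copy of path space. Let $\mathcal W_q$ be the subspace of functionals of the increments after time $q$. For $0<\rho<1$ define a predictable $\mathcal W$-valued process by
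\[
Y_r=\sum_{n\ge0}\rho^{n/2}I_n\big(\xi_{n+1}(r,\cdot)\big)\in\mathcal W_r .
\]
It satisfies $\E\int_0^T\|Y_r\|_{\mathcal W}^2\,dr\le\|\xi_0\|^2/(1-\rho)$. The following lemma is where dimension one and the sign of $s$ are used.

\begin{lem}\label{positive}
For almost every $(r,\omega)$, $Y_r(\omega)$ is a nonnegative element of $\mathcal W$.
\end{lem}
\begin{proof}
Let $\phi=\sum_nI_n(h_n)\in\mathcal W_q$ be bounded and nonnegative. By Mehler's formula, $\tilde\phi=\sum_n\rho^{n/2}I_n(h_n)$ is also bounded and nonnegative. Consider the martingale
\[
m_r=\E[X_T\,\tilde\phi(W)\,|\,\HH_r],\qquad r\le q .
\]
By (\ref{iter}) and (\ref{chaos}), $dm_r=\zeta_r\,dW_r$ with $\zeta_r=\la Y_r,\phi\ra_{\mathcal W}$. By (W1), $m_r=f(r,X_r)$, where $f(r,y)$ is the expectation of $X_T\tilde\phi(W)$ for a solution started at $(r,y)$.

The function $f(r,\cdot)$ is nondecreasing. Indeed, for $y<y'$, use (W3) to realize solutions from $(r,y)$ and $(r,y')$ with the same $W$. Let the second follow the first after their first meeting. It is still a solution, and it is never below the first. Now use $\tilde\phi\ge0$ and the uniqueness of the joint law.

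For $r<r'\le q$, both $m_{r'}$ and $X_{r'}$ are thus nondecreasing functions of $X_{r'}$. Their conditional covariance given $\HH_r$ is therefore nonnegative:
\[
\E\Big[\int_r^{r'}\zeta_v\,s(v,X_v)\,dv+(m_{r'}-m_r)\int_r^{r'}\beta(v,X_v)\,dv\,\Big|\,\HH_r\Big]\ge0 .
\]
Fix $r_0<r_1\le q$ and $\Gamma\in\HH_{r_0}$. Integrate this inequality over $\Gamma$ and sum over a uniform partition of $[r_0,r_1]$ with mesh $h$. The terms containing $\beta$ total at most $Ch\sum\E|m_{r'}-m_r|\le C\sqrt h$. Letting $h\to0$ gives $\E[1_\Gamma\int_{r_0}^{r_1}\zeta s\,dv]\ge0$. Hence $\zeta s\ge0$ almost everywhere on $[0,q]\times\Omega$.

Moreover, $m$ is adapted to the filtration of $X$. By (W2) it is an integral with respect to $\int s\,dW$, so $\zeta=0$ almost everywhere on $\{s=0\}$. Since $s\ge0$, we conclude that $\zeta\ge0$ almost everywhere.

Apply this to all rational $q$ and, for each, to a countable set of $\phi$ dense in the positive cone of $\mathcal W_q$. For almost every $(r,\omega)$, the projection of $Y_r$ on $\mathcal W_q$ is then nonnegative for every rational $q>r$. These projections converge to $Y_r$ as $q\downarrow r$.
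\end{proof}

\begin{lem}\label{corr}
Let $(X,W)$ and $(X',W')$ be solutions on one basis with the same starting point. Suppose $d\la W,W'\ra=\rho_t\,dt$, where $\rho_t\le\rho$ for a constant $\rho\in(0,1)$. Then
\[
\E[X_TX'_T]\le\E\big[\E[X_T|W]^2\big].
\]
\end{lem}
\begin{proof}
Define $\xi_n'$ and $Y'$ from $(X',W')$. By (W1) the kernels $k_n$ are the same. Put
\[
c_n=\E\la\xi_n,\xi_n'\ra_{L^2(\Delta_n)},\qquad \pi_n(r)=\la\xi_{n+1}(r,\cdot),\xi'_{n+1}(r,\cdot)\ra_{L^2(\Delta_n)} .
\]
The representations (\ref{iter}) remain valid on the common basis, because $W$ and $W'$ are Brownian motions there. Consequently
\[
c_n=\|k_n\|^2+\E\int_0^T\rho_r\pi_n(r)\,dr=\|k_n\|^2+\rho\,c_{n+1}-\E\int_0^T(\rho-\rho_r)\pi_n(r)\,dr .
\]
Multiply by $\rho^n$ and sum over $n$. All the series converge absolutely, since $|c_n|$ and $\E\int|\pi_n|\,dr$ are at most $\|\xi_0\|^2$. The terms $\rho^nc_n$ telescope, leaving
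\[
\E[X_TX'_T]=\sum_{n\ge0}\rho^n\|k_n\|^2-\E\int_0^T(\rho-\rho_r)\,\la Y_r,Y'_r\ra_{\mathcal W}\,dr .
\]
The last integrand is nonnegative by Lemma~\ref{positive}. The claim follows from (\ref{parseval}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{scalar}]
Apply Lemma~\ref{corr} to $X$ and the solution $X^\rho$ of Lemma~\ref{ou}, and let $\rho\to1$. This gives $\E[X_T^2]\le\E[\E[X_T|W]^2]$, so $X_T=\E[X_T|W]$. The same argument on $[0,t]$ shows that $X_t$ is almost surely a function of $(W_r)_{r\le t}$, for each $t\le T$.
\end{proof}

Combining Theorem~\ref{scalar} with Lemma~\ref{reduce} and (W1), we obtain an exact criterion.

\begin{cor}
Suppose (i) and (iii), let $s:\R\to[1,6]$ be Borel, and fix $x_0$. The following are equivalent: some Wiener basis solves $P(s)$ from $x_0$; every basis carrying a $\Q$-Wiener process does; pathwise uniqueness holds for (\ref{closed}).
\end{cor}

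If (\ref{weier}) is taken with $1/2\le\alpha<1$, pathwise uniqueness holds by \cite{YW}. The restriction $\alpha<1/2$ in Theorem~\ref{main} is therefore sharp.

\section{An example with constant coefficients}\label{sec6}
If the noise may degenerate, a finite control domain and constant coefficients are enough. Let $K=\R^2=\mathbb C$, let $M=(W,\tilde W)$ be a planar Brownian motion, and let $U$ be the set of $m$-th roots of unity. Take $g(u)h=h_1u$ and $\ell(u)=-u$, and let all the other data vanish. Thus
\begin{equation}\label{star}
x(t)=\int_0^tu\,dW,\qquad J(u)=-\E\int_0^T\la u(t),x(t)\ra\,dt .
\end{equation}
We use Tsirelson's theorem \cite{Ts} in the form given in \cite{BEKSY}. On the filtration of finitely or countably many Brownian motions, let $S^1,S^2,S^3$ be continuous nonnegative adapted processes null at $0$. If at most one is nonzero at each time and their differences are martingales, then all three vanish. Conditioning on $\mathcal G$ extends this to every Wiener basis.

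\begin{thm}
For $m=2,3$, the infimum in (\ref{star}) equals $-\frac23\sqrt{2/\pi}\,T^{3/2}$ on every basis carrying $M$. For $m=2$ it is attained on a Wiener basis, but not on the natural filtration of $M$. For $m=3$ it is attained on a continuous basis, but on no Wiener basis.
\end{thm}
\begin{proof}
Let $p_q$ be the centred normal density with variance $q$, and let $v(h,r)=\int_0^h\E|r+W_q|\,dq$. For $r>0$,
\[
v_h=\tfrac12v_{rr}+r,\qquad v_{rr}=2\int_0^hp_q(r)\,dq,\qquad v_{rrr}=-2\int_0^h\frac rq\,p_q(r)\,dq\ge-2 .
\]
Since $v_r(h,0)=0$, it follows that $v_r/r-v_{rr}\le r$. The function $v(T-t,|x|)$ is of class $C^{1,2}$ with bounded gradient. Write $r=|x(t)|$ and $\la u(t),x(t)\ra=r\nu$, with $|\nu|\le1$. The drift of $v(T-t,|x(t)|)+\int_0^t\la u,x\ra$ is zero when $r=0$, and otherwise equals
\[
-r(1-\nu)+\tfrac12(1-\nu^2)(v_r/r-v_{rr})\le-\tfrac12r(1-\nu)^2 .
\]
Hence $J(u)\ge-v(T,0)=-\frac23\sqrt{2/\pi}\,T^{3/2}$, with equality exactly when $x=|x|u$ almost everywhere.

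Let $\tau_k$ be the first time $W$ reaches $-k\varepsilon$, and put $u=e^{2\pi ik/m}$ on $(\tau_k,\tau_{k+1}]$. The partial sums of these roots have modulus at most $1$. So $\la u(t),x(t)\ra$ differs by at most $2\varepsilon$ from $W_t-\min_{q\le t}W_q$, whose mean is $\sqrt{2t/\pi}$. Letting $\varepsilon\to0$ identifies the infimum.

For $m=2$, optimality means $dx=\mathrm{sgn}(x)\,dW$. This is solved by $x=B$ and $W=\int\mathrm{sgn}(B)\,dB$. For any solution, $(x,\tilde W)$ is a planar Brownian motion and $W$ is a function of $|x|$ by Tanaka's formula. So $x$ is not adapted to the filtration of $M$.

For $m=3$, Walsh's Brownian motion on the three rays with equal weights satisfies $dx=(x/|x|)\,dW$, where $W$ is the martingale part of $|x|$ \cite{BPY}. After adjoining an independent $\tilde W$ it gives an optimal control, and Theorem~\ref{cont} gives one on a continuous basis. Conversely, any optimal state has the form $x=\sum_jS^j\omega_j$, where $\omega_j$ are the three roots, $S^j\ge0$, and at most one $S^j$ is nonzero. Then $S^i-S^j=\frac23\la x,\omega_i-\omega_j\ra$ is a martingale. Since $\E|x(T)|^2=T$, Tsirelson's theorem excludes a Wiener basis.
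\end{proof}

The case $m=2$ also shows that the hypothesis $s\ge0$ cannot be removed from Theorem~\ref{scalar}.

\begin{thebibliography}{99}
\bibitem{A09} A. Al-Hussein, Backward stochastic partial differential equations driven by infinite dimensional martingales and applications, Stochastics, 81 (2009), 601--626.
\bibitem{A12} A. Al-Hussein, Maximum principle for optimal control of stochastic partial differential equations, arXiv preprint, February 2012.
\bibitem{Ba} M. T. Barlow, One dimensional stochastic differential equations with no strong solution, J. London Math. Soc. (2), 26 (1982), 335--347.
\bibitem{BEKSY} M. T. Barlow, M. \'Emery, F. B. Knight, S. Song and M. Yor, Autour d'un th\'eor\`eme de Tsirelson sur des filtrations browniennes et non browniennes, S\'eminaire de Probabilit\'es XXXII, Springer, 1998, 264--305.
\bibitem{BPY} M. T. Barlow, J. Pitman and M. Yor, On Walsh's Brownian motions, S\'eminaire de Probabilit\'es XXIII, Springer, 1989, 275--293.
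\bibitem{BKR} V. E. Bene\v{s}, I. Karatzas and R. W. Rishel, The separation principle for a Bayesian adaptive control problem with no strict-sense optimal law, Applied Stochastic Analysis, Gordon and Breach, 1991, 121--156.
\bibitem{BT} J. Bion-Nadal and D. Talay, On a Wasserstein-type distance between solutions to stochastic differential equations, Ann. Appl. Probab., 29 (2019), 1609--1639.
\bibitem{Ch} A. S. Cherny, On the uniqueness in law and the pathwise uniqueness for stochastic differential equations, Theory Probab. Appl., 46 (2002), 406--419.
\bibitem{CR} A. M. G. Cox and B. A. Robinson, SDEs with no strong solution arising from a problem of stochastic control, arXiv:2205.02519.
\bibitem{DS} R. C. Dalang and A. N. Shiryaev, A quickest detection problem with an observation cost, Ann. Appl. Probab., 25 (2015), 1475--1512.
\bibitem{DFST} L. Dubins, J. Feldman, M. Smorodinsky and B. Tsirelson, Decreasing sequences of $\sigma$-fields and a measure change for Brownian motion, Ann. Probab., 24 (1996), 882--904.
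\bibitem{EKNJ} N. El Karoui, D. Nguyen and M. Jeanblanc-Picqu\'e, Compactification methods in the control of degenerate diffusions: existence of an optimal control, Stochastics, 20 (1987), 169--219.
\bibitem{ES} M. \'Emery and W. Schachermayer, Brownian filtrations are not stable under equivalent time-changes, S\'eminaire de Probabilit\'es XXXIII, Springer, 1999, 267--276.
\bibitem{Gy} I. Gy\"ongy, On stochastic equations with respect to semimartingales III, Stochastics, 7 (1982), 231--254.
\bibitem{JM} J. Jacod and J. M\'emin, Weak and strong solutions of stochastic differential equations: existence and stability, Lecture Notes in Math. 851, Springer, 1981, 169--212.
\bibitem{JY} J. Jacod and M. Yor, \'Etude des solutions extr\'emales et repr\'esentation int\'egrale des solutions pour certains probl\`emes de martingales, Z. Wahrsch. Verw. Gebiete, 38 (1977), 83--125.
\bibitem{LJR} Y. Le Jan and O. Raimond, Integration of Brownian vector fields, Ann. Probab., 30 (2002), 826--873.
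\bibitem{LZ} Q. L\"u and X. Zhang, General Pontryagin-type stochastic maximum principle and backward stochastic evolution equations in infinite dimensions, Springer, 2014.
\bibitem{OPZ} B. {\O}ksendal, F. Proske and T. Zhang, Backward stochastic partial differential equations with jumps and application to optimal control of random jump fields, Stochastics, 77 (2005), 381--399.
\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, Multidimensional diffusion processes, Springer, 1979.
\bibitem{Ts} B. Tsirelson, Triple points: from non-Brownian filtrations to harmonic measures, Geom. Funct. Anal., 7 (1997), 1096--1142.
\bibitem{VK} A. Yu. Veretennikov and N. V. Krylov, On explicit formulas for solutions of stochastic equations, Math. USSR Sb., 29 (1976), 239--256.
\bibitem{WZ} H. Wang and J. Zhang, Forward backward SDEs in weak formulation, Math. Control Relat. Fields, 8 (2018), 1021--1049.
\bibitem{Wa} J. Warren, On the joining of sticky Brownian motion, S\'eminaire de Probabilit\'es XXXIII, Springer, 1999, 257--266.
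\bibitem{YW} T. Yamada and S. Watanabe, On the uniqueness of solutions of stochastic differential equations, J. Math. Kyoto Univ., 11 (1971), 155--167.
\bibitem{YZ} J. Yong and X. Y. Zhou, Stochastic controls. Hamiltonian systems and HJB equations, Springer, 1999.
\bibitem{Zhou} X. Y. Zhou, On the necessary conditions of optimal controls for stochastic partial differential equations, SIAM J. Control Optim., 31 (1993), 1462--1478.
\end{thebibliography}
\end{document}
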